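# A Tighter Metric Can Be a Worse Representation: Minimax Limits of State-Action Similarity for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral similarity metrics such as ROPE (Pavse and Hanna, 2023) are meant to make off-policy evaluation (OPE) data-efficient. We determine how accurate OPE can be when such a metric is supplied for free. We consider finite MDPs of unrestricted size, with deterministic rewards in $[0,1]$ and horizon $H=1/(1-\gamma)\ge2$. The data are $n$ transitions from an unknown distribution whose concentrability is at most a given $C\ge256$. The natural way to tighten ROPE is to replace its independent coupling by an optimal one, which gives the on-policy bisimulation metric. We prove that, given this metric *exactly* and $n\ge C^4$, the minimax absolute error is $\Theta(\min\{H,\,H^2\gamma^{\log^*n}\})$, where $\log^*$ is the iterated logarithm. As $\gamma\to1$, beating the data-free guess by a fixed factor, at large enough constant $C$, takes a number of samples that is a tower of twos of height $(1+o(1))H\ln H$. In contrast, given the looser ROPE distance to additive error $\epsilon\in(0,1/2]$, polynomially many transitions give error $O(H\sqrt\epsilon)$, and no sample size improves this order in the worst case. Both lower bounds also hold for whole episodes from an unknown behavior policy.

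## 1 Introduction

Off-policy evaluation estimates the return of a policy from data that other policies collected. In a large state space this requires generalizing between state-action pairs. Pavse and Hanna (2023) do so with the ROPE distance, which compares immediate rewards and then recursively compares independently sampled successors. They prove that the distance bounds differences in action-value. They also prove that merging pairs within radius $\epsilon$ changes the policy value by at most $2\epsilon/(1-\gamma)$. The gain in data-efficiency is shown experimentally.

There are two evident ways to try to improve these results. The first is to tighten the metric. Their aggregation proof reaches a Wasserstein distance and then relaxes it to the independent coupling. Omitting that step gives the same guarantees for the smaller on-policy bisimulation metric, and a tighter value bound is usually taken to mean a better representation (Castro et al., 2023). The second is to extend the guarantee from hard clusters to the object used in practice, an encoder whose distances approximate the ROPE distances.

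In this paper we ask: if the metric were learned perfectly, or nearly so, how accurate could any OPE algorithm be? We give the estimator the entire table of pairwise distances and compute the minimax error under concentrability, with no bound on the number of states.

The first improvement destroys data-efficiency. With the exact bisimulation metric, each additional *exponentiation* of the sample size gains only a factor of $\gamma$ in the minimax rate (Theorem 1). The second improvement is possible with polynomially many samples, but the linear dependence on $\epsilon$ must become $\sqrt\epsilon$ (Theorem 2). The independent coupling was introduced to save computation. Our results show that it also has a non-elementary statistical advantage in the worst case. To our knowledge, these are the first minimax bounds for OPE with a behavioral metric as side information.

## 2 Background

We first fix the problem and then review the closest work.

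### 2.1 Notation and Problem Setup

An MDP has a finite state-action space $\mathcal X=\mathcal S\times\mathcal A$, a deterministic reward $r:\mathcal X\to[0,1]$, an initial distribution, and a discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$.

The evaluation policy $\pi_e$ induces a Markov chain $P$ on $\mathcal X$, with rows $P_x$. Let $q$ be its action-value function and $\nu_t$ its law at time $t$. The policy value is $\rho=\nu_0(q)\in[0,H]$, and the discounted occupancy is $\nu=(1-\gamma)\sum_t\gamma^t\nu_t$.

Let $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=2^{\mathrm{Tow}(k)}$. We write $\log^*n$ for the least $k$ with $\mathrm{Tow}(k)\ge n$.

### 2.2 Behavioral Similarity Metrics

For a cost $c$, let $W_c(p,p')$ be the least expected cost over couplings of $p$ and $p'$. The ROPE distance $d_R$ and the on-policy bisimulation metric $d_W$ are the unique solutions of

$$d_R(x,y)=|r(x)-r(y)|+\gamma\,\mathbb E_{(x',y')\sim P_x\otimes P_y}[d_R(x',y')],$$

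$$d_W(x,y)=|r(x)-r(y)|+\gamma\,W_{d_W}(P_x,P_y).$$

They satisfy $|q(x)-q(y)|\le d_W(x,y)\le d_R(x,y)\le H$.

### 2.3 Off-Policy Evaluation with a Given Metric

The data are $n$ independent transitions $(x_i,r(x_i),x_i')$ with $x_i\sim\mu$ and $x_i'\sim P_{x_i}$. The estimator draws the next action from $\pi_e$ itself. The distribution $\mu$ is unknown and has *concentrability* at most $C$, meaning $\nu\le C\mu$. The estimator knows $\mathcal X,\gamma,\pi_e,\nu_0$, and a table of distances on $\mathcal X\times\mathcal X$.

We measure the mean absolute error (MAE), $\mathbb E|\hat\rho-\rho|$.

- $\mathcal E_W(n)$ is the minimax MAE over all finite MDPs, evaluation policies and such $\mu$, when the table is $d_W$.
- $\mathcal E_R(n,\epsilon)$ is the minimax MAE when the table is an arbitrary symmetric $\hat d$ with $\|\hat d-d_R\|_\infty\le\epsilon$.

The guess $\hat\rho=H/2$ has error at most $H/2$.

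Our lower bounds allow the estimator more. It knows $r$ and sees $n$ *episodes* of an unknown stationary behavior policy $\pi_b$, each stopped with probability $1-\gamma$ after every transition. The last transitions of these episodes form a dataset as above, with $\mu$ the discounted occupancy of $\pi_b$.

### 2.4 Related Work

**Behavioral similarity.** Bisimulation metrics for MDPs are due to Ferns et al. (2004), and the on-policy version to Castro (2020). Castro et al. (2021) introduced the independent coupling, and Castro et al. (2023) identified its kernel structure, which we use. Pavse et al. (2025) prove that exact kernel representations stabilize least-squares policy evaluation. Zang et al. (2023) study obstacles to *learning* such metrics offline. Our lower bound for $d_W$ remains after all learning error is removed.

**Limits of OPE.** When a given function class contains $q$, Foster et al. (2022) prove lower bounds polynomial in the number of states. Jia et al. (2024) prove a bound exponential in the horizon for trajectory data. Our side information is different, and our bound is a tower with a matching upper bound. Like these works, we hide structure in states that are never seen twice. The use of an unknown behavior policy for this purpose goes back to Robins and Ritov (1997).

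Our estimator for $d_W$ has a standard Bellman-completeness analysis (compare Chen and Jiang, 2019). Our estimator for $d_R$ is a constrained form of the recursive moment matching of Li and Jiang (2026). Its $n^{-1/2}$ term is expected from the linear theory (Duan and Wang, 2020). The new part is the sharp dependence on the error in the metric.

**Geometry of transport.** Iterated transport metrics appear in Vershik's (1994) theory of filtrations. Passing to probability measures is known to exponentiate covering numbers (Kleinberg et al., 2013). Bourgain (1986) showed that transport spaces over $\ell_1$ are universal for finite metrics. Lemma 1 borrows the use of cosets of a code from Khot and Naor (2006), and the correction of approximate distances by a fixed-point theorem from Swanepoel and Villa (2008).

Large covering numbers alone do not give a lower bound here, because exact distances could reveal the value. Our main task is to make the whole distance table identical across MDPs with very different values.

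## 3 Minimax Limits of State-Action Similarity

This section states the results. Appendix B contains the proofs.

### 3.1 The Exact Bisimulation Metric

Clustering under $d_W$ gives a guarantee that does not depend on the number of states.

**Proposition 1.** *If $n\ge\max\{C^4,2^{17}\}$, then $\mathcal E_W(n)\le11H^2\gamma^{\log^*n-5}$.*

The estimator uses clusters of diameter about $H\gamma^{\log^*n}$ and pays a further factor of $H$, as in the aggregation bound of Pavse and Hanna (2023). Both factors are unavoidable.

**Proposition 2.** *Let $0<\eta\le1/8$, $C\ge32/\eta$ and $T=260+\log^*\max\{n,H/\eta\}$. Then, even with episodes,*

$$\mathcal E_W(n)\ \ge\ \frac{(1-4\eta)\gamma^2H}{2}\,\min\Big\{1-\eta,\ \frac{\eta^2H\gamma^T}{64}\Big\}.$$

Together these give our main result.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $\gamma\in[1/2,1)$, $C\ge256$ and $n\ge C^4$,*

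$$c_1\min\{H,H^2\gamma^{\log^*n}\}\ \le\ \mathcal E_W(n)\ \le\ c_2\min\{H,H^2\gamma^{\log^*n}\}.$$

For long horizons, the change from trivial error to small error happens at a sharp tower height.

**Corollary 1.** *For every $\alpha\in(0,1/2)$ there is $C_\alpha$ with the following property. For fixed $C\ge C_\alpha$, the least $n$ with $\mathcal E_W(n)\le\alpha H$ satisfies $\log^*n=H\ln H\pm O_{\alpha,C}(H)$ as $\gamma\to1$.*

The tower is therefore taller than the horizon by a factor of $\ln H$.

### 3.2 The Approximate ROPE Distance

**Theorem 2.** *For all $\gamma\in[1/2,1)$, $n\ge2$ and $\epsilon\ge0$,*

$$\mathcal E_R(n,\epsilon)\ \le\ 3H\sqrt\epsilon+9H^{5/2}\sqrt{C/n}\,\ln n .$$

*If $C\ge256$ and $\epsilon\le1/2$, then $\mathcal E_R(n,\epsilon)\ge H\sqrt\epsilon/9$ for every $n$, even with episodes.*

Thus, for $C\ge256$ and $0<\epsilon\le1/2$, the minimax error is $\Theta(H\sqrt\epsilon)$ once $n/\ln^2n\ge CH^3/\epsilon$. The bound $2\epsilon H$ for hard clusters cannot be extended to encoders that reproduce $d_R$ to accuracy $\epsilon$. With the exact ROPE distance, $\tilde O(CH^3/\alpha^2)$ transitions give error $\alpha H$, in place of the tower in Corollary 1.

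## 4 The Hard Instances

The instances for Proposition 2 combine three parts: a short chain with prescribed distances, a way to hide the policy value from the data, and a cancellation that hides it from the metric.

### 4.1 Prescribing Distances

A *cascade* of depth $T$ consists of finite sets $V_0=\{0,1\},V_1,\dots,V_T$ and a distribution $Q(v)$ on $V_{k-1}$ for each $v\in V_k$, $k\ge1$. Sampling down from any point ends in a bit. Define

$$D_0(u,v)=|u-v|,\qquad D_k(u,v)=W_{D_{k-1}}(Q(u),Q(v)).$$

**Lemma 1.** *Let $T\ge258$, and let $V$ be a set with $|V|\ge2$ and $|V|^2\le\mathrm{Tow}(T-257)$. Let $D$ be symmetric on $V\times V$, zero on the diagonal, and in $[1/4,9/32]$ off it. There is a cascade with $V_T=V$ and $D_T=D$, in which every point of $V$ ends in a fair bit.*

### 4.2 Hiding the Value from the Data

Let $I$ be an alphabet of $2N$ symbols, and let $b:I\to\{0,1\}$ take each value $N$ times. Add a start symbol $\star$ with $b(\star)=0$. For $\theta\in\{0,1\}$, define a distribution on $I$ by $p_\theta(j)=(1-\eta)/N$ if $b(j)=\theta$, and $p_\theta(j)=\eta/N$ otherwise.

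A *hidden-symbol family* has states $(j,z)$ with $j\in I\cup\{\star\}$, a fixed start state $(\star,z_0)$, and a reward that depends only on $z$. There are two actions, and $\pi_e$ always takes action 1.

- After either action, the next symbol is an independent draw from $p_\theta$.
- The next $z$ has law $G(j,z)$ under action 1, and law $G_0$ under action 0. Neither $G$ nor $G_0$ depends on $\theta$.
- The behavior policy takes action 1 with probability $\eta/(2Np_\theta(j))$ when $j\in I$, and with probability $1/2$ when $j=\star$. These probabilities lie in $[\eta/2,1/2]$.

For a permutation $\sigma$ of $I$, extended to fix $\star$, let $\mathcal M_{\theta,\sigma}$ be this MDP with each state $(j,z)$ renamed $(\sigma(j),z)$. Its value $\rho_\theta$ does not depend on $\sigma$.

**Lemma 2.** *(a) Suppose that, under $\pi_e$ and for both $\theta$, $(1-\gamma)\sum_{t\ge2}\gamma^{t-2}\mathrm{law}(z_t)\le8G_0$. Then the concentrability is at most $32/\eta$.*

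*(b) Suppose that $N\ge4n^2H^2/\eta$ and that the same table is supplied for all $(\theta,\sigma)$. Then every estimator using $n$ episodes has MAE at least $(1-\eta)|\rho_1-\rho_0|/2$ on some $\mathcal M_{\theta,\sigma}$.*

### 4.3 Hiding the Value from the Metric

We will pay the reward $\delta b(j)$ on most steps, so the value depends strongly on $\theta$. On its own, this would push symbols with different $b$ apart and expose $b$. We cancel that effect by making their *distant* futures easier to couple. Each symbol is remembered for about $H$ steps, and each of those steps launches a cascade that contributes to the cancellation. This is why a cascade as deep as $H\ln H$ still suffices.

Take $T$ as in Proposition 2, let $S_k=\sum_{i=0}^{k-1}\gamma^i$, and set

$$N=\lceil4n^2H^2/\eta\rceil,\qquad K=\lceil H\rceil,\qquad \delta=\min\Big\{1-\eta,\frac{\eta^2H\gamma^T}{64}\Big\},\qquad \kappa=\frac{(1-\eta)\delta}{\eta^2\gamma^TS_K}.$$

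Since $S_K\ge H/2$, we have $\kappa\le1/32$. Let $V=(I\cup\{\star\})^K$. For distinct words $w,\tilde w\in V$ that first differ at position $m$, put

$$D(w,\tilde w)=\tfrac9{32}-\kappa\,|b(w_m)-b(\tilde w_m)|. \tag{1}$$

Lemma 1 applies. Indeed, with $n_0=\max\{n,H/\eta\}\ge16$, we have $2N+1\le n_0^5$ and $2K\le n_0$. Hence $|V|^2\le n_0^{5n_0}\le2^{2^{n_0}}\le\mathrm{Tow}(T-257)$. Fix the resulting cascade.

Let $z=(r,w,u)$. Here $r\in\{0,\delta,1-\eta,1\}$ is the current reward, $w\in V$ is a memory, and $u=(u_1,\dots,u_{T-1})$ with $u_k\in V_k$. Write $u_T=w$, and fix any $z_0$.

**Action 1** makes the following updates independently.

1. The memory shifts: $w'=(j,w_1,\dots,w_{K-1})$.
2. Each cascade advances: $u'_{k-1}\sim Q(u_k)$ for $2\le k\le T$.
3. With probability $1-\eta$, set $r'=\delta b(j)$. Otherwise draw $u_0\sim Q(u_1)$ and set $r'=1-\eta+\eta u_0$.

**Action 0** draws $r'$, $w_1'$ and $y'=(w_2',\dots,w_K',u')$ independently.

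1. The reward has law $R_0$, which is uniform on $\{0,\delta\}$ with probability $1-\eta$ and uniform on $\{1-\eta,1\}$ otherwise.
2. The letter $w_1'$ is uniform on $I$.
3. The remainder $y'$ has law $\lambda=\frac12\sum_{\theta}(1-\gamma)\sum_{t\ge2}\gamma^{t-2}\mathrm{law}_\theta(y_t)$, where $y_t$ is the same remainder at time $t$ under $\pi_e$.

The definition of $\lambda$ is not circular, because $\pi_e$ never takes action 0.

**Lemma 3.** *All the MDPs $\mathcal M_{\theta,\sigma}$ in this family have the same metric $d_W$ on all of $\mathcal X\times\mathcal X$.*

Rewards do not depend on the action, and action 0 has the same successor law everywhere. The state metric of Ferns et al. (2004), which maximizes over actions, therefore equals $d_W$ on action-1 pairs here (with weights $1$ and $\gamma$). Proposition 2 holds for that metric too.

## 5 Limitations and Future Work

Our bounds are worst-case statements. The hard instances have a number of states that grows with $n$, and the constants are far from optimized. The instances also lack an absorbing state of reward zero, whose distance to $x$ would reveal $q(x)$ under either metric. For episodes, it matters that $\pi_b$ is unknown, since otherwise importance sampling applies. We do not claim that the factor $H^{5/2}$ in Theorem 2 is optimal, and we do not analyze the cost of learning either metric. It would be interesting to find the minimax rates for couplings between the independent and the optimal one.

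## 6 Conclusion

ROPE and the bisimulation metric satisfy the same value and aggregation bounds, yet their worst-case usefulness for OPE differs by a tower of exponentials. Such bounds alone therefore cannot explain data-efficiency. Under concentrability, ROPE supports polynomial sample complexity because of its kernel structure, and an error $\epsilon$ in the distance costs $\Theta(H\sqrt\epsilon)$.

## A Theoretical Background

Both operators in Section 2.2 are $\gamma$-contractions in the supremum norm, and $d_W$ is a pseudometric (Ferns et al., 2004; Castro, 2020; Castro et al., 2021). We also use four standard facts, where TV denotes total variation distance.

**(F1)** If $c$ is zero on the diagonal and lies in $[a,a']$ off it, then $a\,\mathrm{TV}\le W_c\le a'\,\mathrm{TV}$.

**(F2)** If the cost is a sum over blocks of coordinates, and the blocks are independent under both distributions, then $W$ is the sum of the blockwise transport costs.

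**(F3)** On the real line with cost $|s-t|$, $W$ is the $L^1$ distance between the distribution functions.

**(F4)** (Poincaré–Miranda.) Let $F:[a,a']^E\to\mathbb R^E$ be continuous, with $E$ finite. Suppose that for every $e$ we have $F_e\le0$ on the face $t_e=a$ and $F_e\ge0$ on the face $t_e=a'$. Then $F$ has a zero.

## B Theoretical Results

### B.1 Proof of Lemma 1

*Step 1: 256 equidistant points.* For $1\le k\le256$, let $V_k=\{0,1,e_1,\dots,e_k\}$. Let $Q(e_k)$ be uniform on $\{0,1\}$, and let every other point move to its own copy in $V_{k-1}$. By induction, $D_k(0,1)=1$ and all other pairs of distinct points are at distance $1/2$. Set $A_0=\{e_1,\dots,e_{256}\}$. Each point of $A_0$ ends in a fair bit. All later levels lead into $A_0$, so the same holds for them.

*Step 2: one exponential per level.* Let $s_i=\mathrm{Tow}(i+2)$, so $|A_0|=s_0^4$. Given $A_i$ of size $s^4$, where $s=s_i$, identify it with $\mathbb F_{s^2}\times\mathbb F_{s^2}$. There are $s^{2s}\ge s_{i+1}^4$ polynomials of degree less than $s$ over $\mathbb F_{s^2}$. Let $V_{257+i}=A_{i+1}$ consist of $s_{i+1}^4$ of them, and let $Q$ send each to a uniform point of its graph.

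Two graphs share at most $s-1$ of their $s^2$ points, so the two distributions have $\mathrm{TV}\ge1-(s-1)/s^2$. Moreover,

$$\sum_i\frac{s_i-1}{s_i^2}\le\frac3{16}+\frac{15}{256}+2^{-15}<\frac14.$$

By (F1), distinct points of any $A_i$ are at distance in $[3/8,1/2]$. We stop at $V_{T-2}=A_{T-258}$, which has at least $\mathrm{Tow}(T-256)\ge2^{|V|^2}$ points.

*Step 3: adjustable distances.* Let $E$ be the edge set of the complete graph on $V$, and let $t\in[1/2,3/4]^E$. Since $3^{|E|}\le2^{|V|^2}$, we can identify $\{0,1,\bot\}^E$ with a subset of $V_{T-2}$.

Set $V_{T-1}=\mathbb F_2^E$. Let $Q(\xi)$ keep each coordinate $\xi_e$ independently with probability $t_e$, and otherwise replace it by $\bot$. Then

$$\mathrm{TV}(Q(\xi),Q(\xi'))=1-\prod_{e:\,\xi_e\ne\xi'_e}(1-t_e). \tag{2}$$

View $\xi$ as a set of edges, and let $\partial\xi\in\mathbb F_2^V$ record its degree parities. Fix $v_0\in V$. For $v\in V_T=V$, let $Q(v)$ be uniform on the nonempty coset $U_v=\{\xi:\partial\xi=\mathbf 1_v+\mathbf 1_{v_0}\}$.

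Let $e=\{v,v'\}$. If $\xi\in U_v$ and $\xi'\in U_{v'}$, then $\xi+\xi'$ is either the single edge $e$ or has at least two edges. In the first case (2) equals $t_e$, and in the second it is at least $3/4\ge t_e$. Adding the edge $e$ is a bijection from $U_v$ to $U_{v'}$ that always realizes the first case. By (F1),

$$\tfrac38t_e\le D_T(v,v')\le\tfrac12t_e .$$

*Step 4: exact distances.* The function $F_e(t)=D_T(v,v')-D(v,v')$ is continuous in $t$. If $t_e=1/2$, then $D_T(v,v')\le1/4$, so $F_e\le0$. If $t_e=3/4$, then $D_T(v,v')\ge9/32$, so $F_e\ge0$. By (F4), some $t$ gives $D_T=D$. ∎

### B.2 Proof of Lemma 2

(a) For $t\ge1$ and under either policy, the symbol at time $t$ has law $p_\theta$ and is independent of $z_t$. Under $\pi_b$, the law of $z_1$ is at least half its law under $\pi_e$. For $t\ge2$, the law of $z_t$ under $\pi_b$ is at least $G_0/2$. So the discounted state occupancy of $\pi_e$ is at most 16 times that of $\pi_b$. Finally, $\pi_b$ takes action 1 with probability at least $\eta/2$.

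(b) Draw $\sigma$ uniformly at random. The total number $m$ of transitions is independent of the dynamics, and $\mathbb Em^2\le2n^2H^2$. The episodes contain $m$ independent symbols $J_1,\dots,J_m\sim p_\theta$, displayed as $\sigma(J_1),\dots,\sigma(J_m)$. Define *ideal data* by displaying independent uniform elements of $I$ instead, leaving the actions and the $z$'s unchanged.

Given $m$, the $J_i$ have a repetition with probability at most $\binom m2/N$. If they have none, then conditionally on the episodes before renaming, the displayed tuple is uniform among tuples of distinct symbols. This law is within $\binom m2/(2N)$ of the ideal one. The real and ideal data are therefore within total variation $3\,\mathbb Em^2/(4N)\le\eta/2$.

The law of the ideal data does not depend on $\theta$. A symbol affects these data only through the action taken and, if that action is 1, through $G$. For each $j\in I$, the probability of drawing $j$ and then taking action 1 is $\eta/(2N)$ for both $\theta$.

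Hence the laws of the real data under $\theta=0$ and $\theta=1$, averaged over $\sigma$, are within total variation $\eta$. The side information is identical. Integrating $|\hat\rho-\rho_0|+|\hat\rho-\rho_1|\ge|\rho_1-\rho_0|$ against the minimum of the two laws proves the claim. ∎

### B.3 Proof of Lemma 3

We work with the original state names. It suffices to show that $d_W$ does not depend on $\theta$ and is unchanged when the coordinate $j$ is permuted within $I$.

*Both pairs have action 1.* These pairs form a closed system under $\pi_e$. Define $h(w,w)=0$, and $h(w,\tilde w)=S_{K-m}D(w,\tilde w)$ for words that first differ at position $m$. Let

$$g(j,w;\tilde j,\tilde w)=\begin{cases}\frac9{32}S_K&\text{if } j\ne\tilde j,\\ h(w,\tilde w)&\text{if } j=\tilde j.\end{cases}$$

We claim that

$$d_W(x,\tilde x)=|r-\tilde r|+\eta^2\sum_{k=1}^T\gamma^kD_k(u_k,\tilde u_k)+\eta^2\gamma^{T+1}g(j,w;\tilde j,\tilde w). \tag{3}$$

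By uniqueness, it is enough to check that the right side is a fixed point. Use it as the cost between successors. The words $w',\tilde w'$ are deterministic and all other coordinates are independent, so (F2) applies. The contributions are as follows.

- By (F3), the next rewards contribute $(1-\eta)\delta|b(j)-b(\tilde j)|+\eta^2D_1(u_1,\tilde u_1)$.
- For $1\le k<T$, the coordinate $u'_k$ contributes $\eta^2\gamma^kD_{k+1}(u_{k+1},\tilde u_{k+1})$.
- Since $h\le\frac9{32}S_K$, it is optimal to make the next symbols equal, whatever $p_\theta$ is. The symbols and words then contribute $\eta^2\gamma^T\Psi(w',\tilde w')$, where $\Psi=D+\gamma h$.

After multiplying by $\gamma$ and adding $|r-\tilde r|$, the claim reduces to

$$(1-\eta)\delta\,|b(j)-b(\tilde j)|+\eta^2\gamma^T\Psi(w',\tilde w')=\eta^2\gamma^Tg(j,w;\tilde j,\tilde w). \tag{4}$$

For words that first differ at position $m'$, we have $\Psi=S_{K-m'+1}D$.

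If $j\ne\tilde j$, then $w'$ and $\tilde w'$ differ at position 1. By (1), $\Psi(w',\tilde w')=S_K\big(\frac9{32}-\kappa|b(j)-b(\tilde j)|\big)$. The terms involving $b$ in (4) cancel by the definition of $\kappa$.

If $j=\tilde j$ and $w,\tilde w$ first differ at $m<K$, then $m'=m+1$ and $D(w',\tilde w')=D(w,\tilde w)$. So $\Psi(w',\tilde w')=h(w,\tilde w)$. If $j=\tilde j$ and either $m=K$ or $w=\tilde w$, then $w'=\tilde w'$ and both sides of (4) vanish.

This proves (3). The formula does not involve $\theta$, and it involves $j,\tilde j$ only through whether they are equal.

*Both pairs have action 0.* The successor laws agree, so the distance is $|r-\tilde r|$.

*The pair $x$ has action 0 and $\tilde x$ has action 1.* Transport the successors with cost (3). Again it is optimal to make the next symbols equal, which removes $\theta$. The next reward is independent of the other coordinates on both sides, and $\tilde w'$ is deterministic. The remaining cost therefore splits into three parts.

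- The rewards contribute $(1-\eta)\delta/2+\eta^2|Q(\tilde u_1)(\{1\})-1/2|$, by (F3). This does not involve $\tilde j$.
- The transport cost between $u'$ and $\tilde u'$ does not involve $\tilde j$.
- The words contribute $\eta^2\gamma^T\,\mathbb E\,\Psi(w',\tilde w')$ under every coupling.

For the last part, let $\tilde j\in I$, and recall that $w_1'$ is uniform on $I$ and independent of the later letters. With probability $1/2$ we have $b(w_1')\ne b(\tilde j)$, and then $\Psi=S_K(\frac9{32}-\kappa)$. With probability $(N-1)/(2N)$ the first letters differ but have the same $b$, and then $\Psi=\frac9{32}S_K$. Otherwise the first letters agree, and $\Psi$ depends only on the later letters. The expectation is thus the same for all $\tilde j\in I$. The symbol of $x$ plays no role. ∎

### B.4 Proof of Proposition 2

We apply Lemma 2 to the family of Section 4.3.

*Coverage.* Under $\pi_e$ and for $t\ge2$, the first letter of the memory has law $p_\theta\le2\,\mathrm{Unif}(I)$ and is independent of $y_t$. Given these two, the reward has law at most $2R_0$. The discounted average of the laws of $y_t$ is at most $2\lambda$. So the hypothesis of Lemma 2(a) holds, with $2\cdot2\cdot2=8$.

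*Values.* The rewards at times 0 and 1 have laws that do not depend on $\theta$. The bit $u_0$ used at any step descends either from the fixed initial state or from a word in $V$. In the second case it is fair, so its mean never depends on $\theta$. For $t\ge2$, the symbol that determines the reward has $b=1$ with probability $1-\eta$ if $\theta=1$, and $\eta$ if $\theta=0$. Hence

$$\rho_1-\rho_0=(1-\eta)(1-2\eta)\,\delta\gamma^2H.$$

By Lemma 3, the table is the same for all instances. Lemma 2(b) and $(1-\eta)^2(1-2\eta)\ge1-4\eta$ complete the proof. ∎

### B.5 Proof of Proposition 1

*Step 1: a partition.* Suppose $\mathcal X$ has a partition into at most $M\ge4$ cells of $d_W$-diameter at most $\epsilon$. Divide $[0,1]$ into $M^2$ equal intervals. Classify each $x$ by the intervals containing $r(x)$ and the probabilities $P_x(B)$ of the cells $B$. There are at most $M^{2M+2}$ classes.

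The successors of two pairs in one class can be coupled to share a cell with probability at least $1-1/(2M)$. So each class has diameter at most

$$M^{-2}+\gamma\big(\epsilon+H/(2M)\big)\le\gamma\epsilon+H/M.$$

Start from the trivial partition, with $M_0=4$ and $\epsilon_0=H$. Iterate with $M_{k+1}=M_k^{2M_k+2}$ and $\epsilon_{k+1}=\gamma\epsilon_k+H/M_k$. Then $M_k\ge4^{k+1}$. Since $\gamma\ge1/2$, this gives $\epsilon_k\le2H\gamma^k$. Also $M_k^8\le\mathrm{Tow}(k+4)$ by induction, because $16(M+1)\log_2M\le M^8$ for $M\ge4$.

Put $k=\log^*n-5\ge0$, $\epsilon=2H\gamma^k$ and $M=M_k$. Then $M\le n^{1/8}$. A partition into at most $M$ cells of diameter at most $\epsilon$ exists, so the estimator can find one from the table alone.

*Step 2: the estimator.* Let $\mathcal F$ be the set of 1-Lipschitz functions $f:(\mathcal X,d_W)\to[0,H]$. It contains $q$. Put $\psi_f(x,x')=r(x)+\gamma f(x')-f(x)$, and let $\hat{\mathbb E}$ denote the sample mean. Choose $f\in\mathcal F$ to minimize

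$$L(f)=\sum_B\big|\hat{\mathbb E}[\mathbf 1_B(x)\psi_f]\big|,$$

and output $\nu_0(f)$. Since $|\psi_q|\le H$ and $\mathbb E[\psi_q\mid x]=0$, we have $\mathbb EL(f)\le\mathbb EL(q)\le H\sqrt{M/n}$.

*Step 3: the error.* Let $p$ and $\hat p$ be the true and empirical laws of the pair of cells containing $(x,x')$. Then $\mathbb E\|p-\hat p\|_1\le M/\sqrt n$. Let $g_f=r+\gamma Pf-f$.

On each product $B\times B'$, the function $\psi_f$ is bounded by $H$ in absolute value and varies by at most $3\epsilon$. Replacing it by its minimum, and then by its maximum, on each such product gives

$$|\mu(\mathbf 1_Bg_f)|\le3\epsilon\mu(B)+e_B,\qquad e_B=\big|\hat{\mathbb E}[\mathbf 1_B\psi_f]\big|+H\sum_{B'}|p-\hat p|(B,B').$$

By the definition of $d_W$, the function $r+\gamma Pf$ is 1-Lipschitz. So $g_f$ varies by at most $2\epsilon$ on a cell, and $|g_f|\le5\epsilon+e_B/\mu(B)$ on every cell with $\mu(B)>0$. Using $\rho-\nu_0(f)=H\,\nu(g_f)$ and $\nu\le C\mu$, we obtain

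$$\mathbb E|\rho-\nu_0(f)|\le5\epsilon H+2CH^2M/\sqrt n.$$

Finally, $CM/\sqrt n\le n^{-1/8}\le1/M\le\gamma^k/4$. The total is at most $11H^2\gamma^k$. ∎

### B.6 Proofs of Theorem 1 and Corollary 1

The upper bound in Theorem 1 follows from Proposition 1, the inequality $\gamma^{-5}\le32$, and the guess $H/2$. For the lower bound, take $\eta=1/8$ in Proposition 2. Then $T\le260+\log^*n+8H$. Since $\gamma\ge e^{-2/H}$, we get $\gamma^T\ge2^{-260}e^{-16}\gamma^{\log^*n}$.

For the corollary, choose $\eta\le1/8$ with $(1-4\eta)(1-\eta)/2>\alpha$, and set $C_\alpha=32/\eta$. Note that $\log_{1/\gamma}H=H\ln H+O(\ln H)$.

For $\gamma$ near 1, Proposition 2 gives $\mathcal E_W(n)>\alpha H$ whenever $\eta^2H\gamma^T\ge64$. This holds for all $n$ with $\log^*n\le H\ln H-O_\alpha(H)$. Conversely, Proposition 1 gives $\mathcal E_W(n)\le\alpha H$ once $n\ge\max\{C^4,2^{17}\}$ and $\log^*n\ge5+\log_{1/\gamma}(11H/\alpha)$. ∎

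### B.7 Proof of Theorem 2

**Upper bound.** For signed measures on $\mathcal X$, define

$$\langle\xi,\xi'\rangle=\sum_{x,y}\xi(x)\xi'(y)\big(H-d_R(x,y)\big).$$

For $a,a'\in[0,1]$, we have $1-|a-a'|=\int_0^1(\mathbf 1_{s<a}\mathbf 1_{s<a'}+\mathbf 1_{s\ge a}\mathbf 1_{s\ge a'})\,ds$. The recursion for $d_R$ and Jensen's inequality therefore give

$$\langle\xi,\xi\rangle\ge\xi(r)^2+\gamma\langle\xi P,\xi P\rangle. \tag{5}$$

Iterating (5) shows that the form is positive semidefinite. Write $\|\cdot\|$ for its seminorm. Probability measures have $\|\xi\|^2\le H$. Let $\langle\cdot,\cdot\rangle_{\hat d}$ be the same form computed from $\hat d$. When both arguments are differences of probability measures, the two forms differ by at most $4\epsilon$.

*The estimator.* Let $T=\lceil H\ln n\rceil\le2H\ln n$. If $n<T$, the claimed bound exceeds $H$. Otherwise, form $T$ disjoint batches of size $m=\lfloor n/T\rfloor\ge n/(2T)$, and set $\hat\nu_0=\nu_0$.

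At step $t=0,\dots,T-1$, use batch $t$ and write $\alpha_\omega=\sum_i\omega_i\delta_{x_i}$. Choose a probability vector $\omega\in\mathbb R^m$ that minimizes

$$\langle\alpha_\omega-\hat\nu_t,\alpha_\omega-\hat\nu_t\rangle_{\hat d}+H|\omega|_2^2.$$

Set $\hat r_t=\alpha_\omega(r)$ and $\hat\nu_{t+1}=\sum_i\omega_i\delta_{x_i'}$. Output $\sum_{t<T}\gamma^t\hat r_t$.

*A comparison vector.* Give pairs $(\xi,v)$, with $v\in\mathbb R^m$, the squared seminorm $\|\xi\|^2+H|v|_2^2$. Put $\Lambda v=(\alpha_v,v)$ and $\mathbf e=(\nu_t,0)$.

Let $\omega_i^*=\nu_t(x_i)/(m\mu(x_i))$ and $Z=\sum_i\omega_i^*$. Choose a probability vector $\bar\omega$ with $\omega^*=Z\bar\omega$. Let $C_t=\sum_x\nu_t(x)^2/\mu(x)$, which is at most $CH\gamma^{-t}$ by concentrability. Since $\alpha_{\omega^*}$ is an unbiased average of independent terms,

$$\mathbb E\|\Lambda\omega^*-\mathbf e\|^2\le2HC_t/m,\qquad \mathbb E(Z-1)^2\le C_t/m.$$

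Also $\|\Lambda\bar\omega\|^2\le2H$. So $\mathbf z=\Lambda\bar\omega$ satisfies $\mathbb E\|\mathbf z-\mathbf e\|^2\le8HC_t/m$.

*One step.* Put $\mathbf p=\Lambda\omega$ and $\mathbf a=(\hat\nu_t,0)$. The first-order condition at $\omega$ in the direction of $\bar\omega$ needs no convexity of the objective. It gives $\langle\mathbf p-\mathbf a,\mathbf p-\mathbf z\rangle\le4\epsilon$. Therefore

$$\begin{aligned}\|\mathbf p-\mathbf e\|^2&=\|\mathbf a-\mathbf e\|^2-\|\mathbf p-\mathbf a\|^2+2\langle\mathbf p-\mathbf a,\mathbf p-\mathbf z\rangle+2\langle\mathbf p-\mathbf a,\mathbf z-\mathbf e\rangle\\&\le\|\hat\nu_t-\nu_t\|^2+8\epsilon+\|\mathbf z-\mathbf e\|^2.\end{aligned}$$

Condition on the earlier batches and on the $x_i$ of batch $t$. Then $\omega$ is fixed and the $x_i'$ are independent. The conditional mean of $\|\hat\nu_{t+1}-\nu_{t+1}\|^2$ is thus at most $\|(\alpha_\omega-\nu_t)P\|^2+H|\omega|_2^2$.

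Write $e_t=\mathbb E\|\hat\nu_t-\nu_t\|^2$ and $\Delta_t=\mathbb E(\hat r_t-\nu_t(r))^2$. Applying (5) to $\alpha_\omega-\nu_t$ gives

$$\Delta_t+\gamma e_{t+1}\le\mathbb E\|\mathbf p-\mathbf e\|^2\le e_t+8\epsilon+8CH^2\gamma^{-t}/m.$$

*Summation.* Multiply by $\gamma^t$ and telescope, using $e_0=0$. This yields $\sum_{t<T}\gamma^t\Delta_t\le8\epsilon H+8CH^2T/m$. By Cauchy–Schwarz, the MAE is at most

$$H\sqrt{8\epsilon}+4T\sqrt{CH^3/n}+H\gamma^T.$$

Since $T\le2H\ln n$ and $\gamma^T\le1/n$, the stated bound follows.

**Lower bound.** Take $\eta=1/8$, $N=\lceil32n^2H^2\rceil$ and $\delta=\sqrt{\epsilon/2}\le1/2$. Use the hidden-symbol family in which $z\in\{0,1\}$ is the reward and the next reward is Bernoulli with mean $1/2+\beta(x)$. Here $\beta(x)=\delta(2b(j)-1)$ if $x$ has symbol $j\in I$ and action 1, and $\beta(x)=0$ otherwise. Every law on $\{0,1\}$ is at most $2G_0$, so Lemma 2(a) gives concentrability at most 256.

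From any starting pair, the mean reward at each time $t\ge2$ is $1/2\pm3\delta/4$, with the sign determined by $\theta$. Independent Bernoulli variables with means $1/2+\beta$ and $1/2+\beta'$ differ with probability $1/2-2\beta\beta'$. Hence

$$d_R(x,\tilde x)=|z-\tilde z|+\gamma\Big(\frac12-2\beta(x)\beta(\tilde x)\Big)+\gamma^2H\Big(\frac12-\frac98\delta^2\Big).$$

Let $\hat d$ be this expression with the term $-2\gamma\beta(x)\beta(\tilde x)$ removed. It is symmetric, it lies within $2\delta^2=\epsilon$ of $d_R$, and it is the same for all $(\theta,\sigma)$.

Since $\rho_1-\rho_0=\frac32\delta\gamma^2H$, Lemma 2(b) gives MAE at least $\frac{21}{32}\gamma^2H\sqrt{\epsilon/2}\ge H\sqrt\epsilon/9$. ∎
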